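# One Backward Pass Can Suffice: Training Deep Cosine Residual Networks with a Gradient Cache That Is Never Refreshed

Claude

*Autonomous unpublished manuscript*

## Abstract

IGLU trains a graph network one layer at a time from cached gradients. Its analysis reaches a stationary point by refreshing the cache repeatedly. We show that depth can replace all the refreshes. Take a residual network with cosine activations, Gaussian inner weights, zero-initialized outer weights and bounded node features. Compute the cache once, with the squared loss, and give each layer one gradient step, from input to output. No prediction of the partly trained network is ever compared with a label. Nevertheless, with high probability and after data-independent post-processing, the output competes with every polynomial predictor of bounded norm, for every convex Lipschitz loss simultaneously. For a fixed number of classes and a geometric schedule of steps and weight scales, the depth is polynomial in the inverse accuracy. It does not depend on the graph or the feature dimension.

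For full-batch training from zero output, without batch statistics, we determine exactly which training losses permit this guarantee. The initial loss gradients of the classes must be linearly independent, a condition that softmax cross-entropy fails. We also show that one epoch with cached embeddings fails on a three-node problem at every depth, when the same network is wide.

## 1 Introduction

Gradients of a deep Graph Convolution Network (GCN) are expensive because each output depends on a multi-hop neighborhood. The IGLU method of Narayanan et al. (2022) stores the loss gradients with respect to the embeddings of every layer, called *incomplete gradients*. It then updates one layer at a time. In its *inverted* order the stored gradients stay fixed for an epoch while the embeddings are kept current. In its *backprop* order the roles are exchanged.

The analysis of IGLU treats staleness as an error to be kept small. It gives first-order stationarity, with a number of refreshes that grows as the target error shrinks. The experiments suggest that more is true. On OGBN-Proteins the validation ROC-AUC reaches about 0.81 in the first epoch, before any refresh, and the inverted order outperforms the backprop order early in training. The authors ask which properties of the data and the loss determine how lazy the updates may be.

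We study the extreme form of this question: can a network learn if the cache is never refreshed? There is an obvious obstacle. A frozen cache does not say which nodes are currently misclassified. In a residual network whose branches start at zero, it reduces training to the supervised Hebb rule.

**Our Contributions:**

1. **Learning without refreshes.** One inverted epoch on a sufficiently deep cosine residual network yields an *omnipredictor*: one output that is near-optimal, after post-processing, for all convex Lipschitz losses (Theorem 1). The comparison is with polynomials of bounded norm in the node features. The features must be bounded, and nothing is assumed about the labels. The method is therefore universally consistent, and it learns large-margin linear classifiers at a depth independent of the dimension (Corollary 1).
2. **A characterization of training losses.** For full-batch training from zero output, without batch statistics, this guarantee is attainable exactly when the $C\times C$ matrix of initial loss gradients is invertible (Theorems 1 and 2).
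3. **A separation of the two orders.** On the same network at large width, one backprop-order epoch misclassifies a linearly separable three-node dataset at every depth (Theorem 3).

These results trade refreshes for depth. The depth bounds are large, and we do not claim a faster method for a given shallow GCN.

## 2 Related Works

**Stale Computations:** VR-GCN (Chen et al., 2018) and GNNAutoScale (Fey et al., 2021) store embeddings. LMC (Shi et al., 2023) also stores backward messages, and Huo et al. (2018) use delayed gradients in feed-forward networks. Their analyses bound the error caused by staleness, and their convergence guarantees concern stationary points. A forward sweep with old adjoints and new states is also the pattern of Krotov's method in optimal control (Krotov, 1996).

**Layerwise and Feedback-Free Training:** Global guarantees for layerwise training of residual networks are known (Huang et al., 2018; Nitanda and Suzuki, 2018; Daniely, 2026). There each layer is fitted using the loss of the current network, which is the information a frozen cache lacks. Baldi and Sadowski (2016) study the supervised Hebb rule and the limits of local learning. Frenkel et al. (2021) train hidden layers from projected labels but train the output layer from its error. O'Shea and Rajendran (2025) fit each layer by ridge regression to targets built from inputs and labels.

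**Boosting on Level Sets:** Grouping examples by their current prediction is the idea behind branching-program and martingale boosting (Mansour and McAllester, 2002; Kalai, 2004; Long and Servedio, 2005). It also underlies multicalibration (Hébert-Johnson et al., 2018) and LSBoost (Globus-Harris et al., 2023). Vovk (2007) uses kernels on pairs of an input and a forecast. Omnipredictors are due to Gopalan et al. (2022), and Hu et al. (2026) treat the multiclass case. Our convexity step (A.5) is a version of the standard argument in this literature.

**Our Results in Context of Related Work:** The level-set methods are the closest in spirit. They compute residuals, solve regression problems, or call a weak learner inside each group. Here the only operation is adding a product of an activation and a label to a weight matrix. The new ingredient is a monotonicity formula showing that this operation, repeated through depth, corrects errors by itself. To our knowledge, it gives the first global guarantee for training from a single backward pass that needs no assumption on the labels and no subsequent fit of the readout.

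## 3 Training with a Single Backward Pass

**Problem Statement:** Node $i$ has features $z_i\in\mathbb R^d$ with $|z_i|\le1$ and a label $y_i\in[C]$, where $C\ge2$. The features may include any fixed graph encoding, such as multi-hop aggregates. We write $|\cdot|$ for the Euclidean norm, $e_c$ for the standard basis of $\mathbb R^C$, and $\mathbf 1$ for the all-ones vector.

Nodes are drawn from a distribution $\mu$ supported on $N\le\infty$ nodes. We write $\mathbb E_i$ and $\mathbb E_{ij}$ for averages over independent draws. If $\mu$ is uniform on the training nodes of a graph, our results bound the training risk. If $\mu$ is a population of rooted graphs and mini-batches are fresh samples, they bound the test risk.

The training loss $\ell(\hat y,c)$ is differentiable in $\hat y\in\mathbb R^C$. Its **initial gradient matrix** is
$$\Gamma=-\big[\nabla\ell(0,1),\dots,\nabla\ell(0,C)\big].$$
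The squared loss $\frac12|\hat y-e_c|^2$ has $\Gamma=I$. In this section $\Gamma$ is invertible.

**Lazy Updates:** Let $x_i^k$ be the embedding of node $i$ after $k$ layers, and let $G_i=\nabla\ell(\hat y_i,y_i)$. Back-propagating $G$ to these embeddings gives the incomplete gradients $\alpha_i^k$. IGLU updates the layer that produces $x^{k+1}$ by a gradient step on $\mathbb E_i\langle\alpha_i^{k+1},x_i^{k+1}\rangle$, with $\alpha$ held fixed.

An inverted epoch computes all the $\alpha^k$, then visits the layers from input to output, recomputing each layer's output after its update. A backprop epoch computes all embeddings and $G$, then visits the layers from output to input, recomputing $\alpha$ through each updated layer.

**Definition 1 (Cosine residual network).** The embedding is $x_i^k=(z_i,s_i^k)$, with scores $s_i^k\in\mathbb R^C$ and $s_i^0=0$. For $k=0,\dots,K-1$,
$$\phi_i^k=\sqrt{2/m}\,\cos\!\big(V^k(z_i,\;a_i^k,\;s_i^k/h_k)+\beta^k\big)\in\mathbb R^m,\qquad s_i^{k+1}=s_i^k+(U^k)^\top\phi_i^k .$$
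The message $a_i^k$ is any smooth function of the layer-$k$ embeddings of $i$ and its neighbors with $|a_i^k|\le1$. The entries of $V^k$ are standard Gaussian and those of $\beta^k$ are uniform on $[0,2\pi]$, all independent. Each $U^k$ starts at zero. The output is $\hat y_i=W^\top s_i^K$, with $W=\Gamma^{-1}$ held fixed.

**Lemma 1.** *The first inverted epoch on this network, with one step of length $\eta_k$ at layer $k$, is Algorithm 1.*

> **Algorithm 1: one inverted epoch**
>
> For $k=0,\dots,K-1$:
> 1. Draw a mini-batch $B_k$ of independent nodes from $\mu$, or use the full batch.
> 2. Set $U^k\leftarrow\eta_k\operatorname{avg}_{j\in B_k}\phi_j^k\,e_{y_j}^\top$.
> 3. Set $s^{k+1}_i\leftarrow s^k_i+(U^k)^\top\phi^k_i$.

We use schedules of the form
$$b_k=(1+\lambda)^k,\qquad\eta_k=\eta\,b_k,\qquad h_k=h\,b_k .$$
The growth of $b_k$ is a change of units: $s^k/b_k$ obeys a leaky residual recursion with constant coefficients.

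Put $\sigma_i^k=s_i^k+(b_k/C)\mathbf 1$. The network's **forecast** is the probability vector $p_i=\sigma_i^K/\mathbf 1^\top\sigma_i^K$. If some entry of $\sigma_i^K$ is not positive, $p_i$ is taken to be uniform.

**Motivation:** On average, layer $k$ adds $\eta_k\mathbb E_j[\kappa^k_{ij}e_{y_j}]$ to the scores of node $i$, where
$$\kappa^k_{ij}=\exp\Big(-\tfrac12|z_i-z_j|^2-\tfrac12|a_i^k-a_j^k|^2-\tfrac1{2h_k^2}|s_i^k-s_j^k|^2\Big).\tag{1}$$
So each node counts the labels of the nodes it meets. Counting the label of $j$ moves the normalized scores $p_i$ in the direction $e_{y_j}-p_i$.

Nodes meet only when their scores are close. This direction is therefore nearly $e_{y_j}-p_j$, the current error at node $j$. Locality in the scores thus restores the error signal that the cache omits. The difficulty is that the same locality can isolate a node and stop it from learning. The proof must control both effects.

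**Theoretical Analysis:** Call $L:\mathbb R^C\times[C]\to\mathbb R$ *admissible* if each $L(\cdot,c)$ is convex and 1-Lipschitz. It need not be related to the training loss. For a polynomial map $u:\mathbb R^d\to\mathbb R^C$, define
$$\|u\|^2=\sup_{|z|\le1}\ \sum_{\nu\in\mathbb N^d}\frac{|\partial^\nu u(z)|^2}{\nu!}.$$
Then $|u(z)|\le\|u\|$ on the unit ball. A linear map $u(z)=\Theta z$ has $\|u\|^2\le2\|\Theta\|_F^2$ in every dimension.

**Theorem 1 (One backward pass suffices).** *Let $\Gamma$ be invertible and $\varepsilon\in(0,1)$. There are $K,\eta,h,\lambda$, depending only on $C,\varepsilon,N$, with*
$$K\le(C/\varepsilon)^{O(1)}\cdot\min\{N^6,\ (C/\varepsilon)^{O(C)}\},$$
*and maps $\tau_L$ depending only on $L$ and $\varepsilon$, such that the following holds. For every $\mu$ as above, every width $m\ge1$ and every batch size, with probability at least $1-\varepsilon$ the forecast of Algorithm 1 satisfies*
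$$\mathbb E_i\,L(\tau_L(p_i),y_i)\ \le\ \mathbb E_i\,L(u(z_i),y_i)+\varepsilon\,(1+\|u\|^2)\tag{2}$$
*simultaneously for all admissible $L$ and all polynomial maps $u$.*

*The same conclusion holds with a constant schedule ($\lambda=0$) at depth $K\le\exp\big((C/\varepsilon)^{O(1)}\big)$.*

Here $\tau_L(p)$ is a smoothed best response to the belief that the label has distribution $p$. It uses no data.

**Corollary 1.** *In the setting of Theorem 1:*

1. *For every admissible $L$ and every bounded measurable $u$, the left side of (2) is at most $\mathbb E_iL(u(z_i),y_i)+o(1)$, with probability tending to one, as $\varepsilon\to0$.*
2. *Suppose that $\|\Theta\|_F\le1$ and that $(\Theta z_i)_{y_i}\ge(\Theta z_i)_c+\gamma$ for all $i$ and all $c\ne y_i$, where $0<\gamma\le1$. At depth $(C/\gamma\varepsilon)^{O(C)}$, the classifier $\arg\max_c s^K_{i,c}$ has error at most $\varepsilon$ with probability at least $1-\varepsilon$. A variant with one block of scores per pair of classes achieves this at depth $(C/\gamma\varepsilon)^{O(1)}$.*

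## 4 Theoretical Ablations

**Effect of the Loss.** The hypothesis on $\Gamma$ cannot be removed by a better architecture. Consider any differentiable network in which a node's next embedding depends only on the parameters and on the embeddings of that node and its neighbors. This excludes batch statistics.

**Theorem 2.** *Suppose $\Gamma$ is singular. There are two distributions $\mu_+,\mu_-$ on isolated nodes with features in $\{0,1\}$, and a constant $\varepsilon_0>0$, with the following property.*

*Take any such network, initialized independently of the data and with output zero. Train it by any schedule of full-batch lazy updates in which $G$ is computed only at initialization. Then the trained parameters are the same for $\mu_+$ and $\mu_-$. On at least one of the two, any data-independent post-processing of the network has cross-entropy at least $\varepsilon_0$ above that of the best affine predictor.*

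In this setting, therefore, the guarantee (2) is attainable without a refresh **if and only if $\det\Gamma\neq0$**.

| Training loss | $\Gamma$ | Refresh needed? |
|---|---|---|
| Squared loss on one-hot labels | $I$ | No |
| Softmax cross-entropy | $I-\frac1C\mathbf{11}^\top$ | Yes |
| Softmax cross-entropy plus $\rho\,(\log\sum_ce^{\hat y_c})^2$, $\rho>0$ | $I-\frac{1+2\rho\log C}{C}\mathbf{11}^\top$ | No |
| One-versus-all logistic loss | $I-\frac12\mathbf{11}^\top$ | Exactly when $C=2$ |

**Effect of the Order.** Take three isolated nodes with zero messages. Two have feature $\frac12$ and label 1. The third has feature $-\frac12$ and label 2. By Corollary 1, one inverted epoch classifies all three correctly with high probability, at a suitable depth and at every width.

**Theorem 3.** *Fix any depth $K$ and any positive $\eta_k,h_k$. Train the network of Definition 1 on this dataset for one full-batch backprop epoch, with one step per layer. With probability tending to one as $m\to\infty$, the third node is misclassified. The same holds for one ordinary gradient step on all layers at once.*

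The proof shows that in both cases the whole network behaves like a single Hebbian layer.

## 5 Discussion and Future Work

Staleness need not be small for lazy training to succeed. With current embeddings and a training loss whose initial gradients are independent, a deep cosine residual network can learn from one backward pass.

The results have several limits. The exponents are not optimized, and the general bound is exponential in $C$ unless it is allowed to depend on $N$. The proof needs a kernel that is local in the scores, so it does not cover ReLU layers. Neighbor messages are allowed, but the comparator sees the graph only through $z_i$. Theorem 2 concerns full batches, and Theorem 3 concerns one epoch. We report no experiments.

It remains open whether a standard ReLU network has the same property, and whether one epoch can compete with a fully trained message-passing network. The trade-off between depth and the number of refreshes is also unknown.

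## Appendix A: Theoretical Proofs

### A.1 Proof of Lemma 1

At initialization every layer is the identity and $\hat y_i=0$. Hence $G_i=-\Gamma e_{y_i}$, and
$$\alpha_i^k=(0,WG_i)=(0,-e_{y_i})\quad\text{for every }k.$$
Up to a constant, the objective of layer $k$ is $-\operatorname{avg}_j\langle e_{y_j},(U^k)^\top\phi_j^k\rangle$. Its gradient in $U^k$ is $-\operatorname{avg}_j\phi_j^ke_{y_j}^\top$. Its gradient in the inner parameters vanishes at $U^k=0$. ∎

### A.2 Parameters and Proof Strategy for Theorem 1

We prove (2) with $4\varepsilon$ in place of $\varepsilon$, which suffices after rescaling. Let $1/\delta=\lceil(C/\varepsilon)^{c_0}\rceil$ for a sufficiently large absolute constant $c_0$. In particular, $\delta\le\varepsilon$ and $\delta\le1/(22C^2)$. Set
$$S=\min\{N,\delta^{-6C}\},\quad T=S\delta^{-9},\quad K=T^6,\quad\eta=T^{-5},\quad h=\delta^3,\quad\lambda=\frac1{\delta K}.$$
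This gives the stated depth. We will use
$$\eta K=T,\qquad\eta^2K=T^{-4},\qquad\lambda\le\eta,\qquad e^{-1/(2C\delta^2)}\le\delta/T.\tag{A.1}$$
The last inequality holds because $1/(2C\delta^2)\ge11C/\delta\ge(6C+10)\log(1/\delta)$.

The notation $O(\cdot)$ hides absolute constants. The notation $X\lesssim Y$ means $X\le(C/\varepsilon)^{c}\,Y$ for an absolute constant $c$ that does not depend on $c_0$. Thus any quantity that is $\lesssim\sqrt\delta$ is at most $\varepsilon$ once $c_0$ is large.

The proof has five steps:

1. Remove the noise from random features and mini-batches.
2. Show that most scores are large compared with the bandwidth.
3. Convert $L$ into a smooth loss on forecasts.
4. Prove the monotonicity formula.
5. Sum over the layers.

### A.3 Step 1: Removing the Noise

Let $\xi_i^k=\operatorname{avg}_{j\in B_k}\langle\phi_i^k,\phi_j^k\rangle e_{y_j}$. Then $|\xi_i^k|_1\le2$ and
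$$\sigma_i^{k+1}-\sigma_i^k=b_k\big(\lambda\mathbf 1/C+\eta\,\xi_i^k\big).\tag{A.2}$$
Conditionally on the earlier layers, $\langle\phi_i^k,\phi_j^k\rangle$ has mean $\kappa_{ij}^k$ for fixed $i,j$. This is the random Fourier feature identity (Rahimi and Recht, 2007). So for each fixed $i$,
$$\zeta_i^k=\xi_i^k-\mathbb E_j[\kappa_{ij}^ke_{y_j}]$$
is a martingale difference with second moment at most 4.

Call $i$ **good** if $|\eta\sum_{t<k}\zeta_i^t|\le\delta/T$ for all $k\le K$, and **bad** otherwise. By Doob's maximal inequality, a fixed node is bad with probability at most
$$4\eta^2K\,T^2/\delta^2=4/(T\delta)^2\le\delta^2/T.$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the bad nodes have $\mu$-mass at most $\delta/T$.

We fix an outcome in this event. The event does not involve $L$ or $u$, and the rest of the proof is deterministic.

For a good node and any vectors $Y_t$, summation by parts gives
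$$\Big|\sum_{t<k}\langle Y_t,\eta\zeta_i^t\rangle\Big|\le\frac\delta T\Big(|Y_{k-1}|+\sum_{t<k-1}|Y_{t+1}-Y_t|\Big).\tag{A.3}$$
Take $Y_t=b_te_c$ and use $\kappa\ge0$. Every entry of $\sigma_i^k$ is then at least $b_k/C-2\delta b_k/T\ge b_k/(2C)$.

For good nodes define
$$r_i^k=\mathbf 1^\top\sigma_i^k\ge b_k/2,\qquad\chi_i^k=b_k/r_i^k\le2.$$
Set $\chi_i^k=0$ for bad nodes. For all nodes let $n_i^k=\mathbb E_j\kappa_{ij}^k$.

### A.4 Step 2: Scores Outgrow the Bandwidth

**Lemma 2.** *We have*
$$\text{(a)}\quad\eta\sum_{k<K}\mathbb E_i\big[(\chi_i^k)^2n_i^k\big]=O(1/\delta),\qquad\qquad\text{(b)}\quad\lambda\sum_{k<K}\mathbb E_i\chi_i^k=O(\delta).$$

*Proof.* (a) Fix a good node and drop its index. By (A.2),
$$\chi^{k+1}=\frac{(1+\lambda)\chi^k}{1+\chi^k(\lambda+\eta\mathbf 1^\top\xi^k)}=\chi^k-\eta(\chi^k)^2\big(n^k+\mathbf 1^\top\zeta^k\big)+O(\lambda+\eta^2).$$
In particular, $|\chi^{k+1}-\chi^k|=O(\eta)$. Apply (A.3) with $Y_k=(\chi^k)^2\mathbf 1$. Since $\eta K=T$, the noise terms sum to $O(\sqrt C\delta)$. Telescoping gives
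$$\eta\sum_k(\chi^k)^2n^k\le\chi^0+O\big(\sqrt C\delta+K\lambda+K\eta^2\big)=O(1/\delta).$$
Averaging over nodes proves (a).

(b) Let $q_k=\mu\{i:\chi_i^k\ge\delta^2\}$. These nodes have $\sigma_i^k\in(0,b_k\delta^{-2}]^C$. Cut this box into $\delta^{-6C}$ cubes of side $\delta^4b_k$. At most $S$ cubes are occupied.

Each cube has diameter at most $h_k$, so two nodes in the same cube have $\kappa_{ij}^k\ge e^{-5}$ by (1). Cauchy–Schwarz over the cubes gives
$$\mathbb E_i\big[(\chi_i^k)^2n_i^k\big]\ge e^{-5}\delta^4q_k^2/S.\tag{A.4}$$
By (a), $\frac1K\sum_kq_k^2=O\big(S/(\delta^5T)\big)=O(\delta^4)$. Hence $\frac1K\sum_kq_k=O(\delta^2)$. Now (b) follows from $\mathbb E_i\chi_i^k\le\delta^2+2q_k$ and $\lambda K=1/\delta$. ∎

### A.5 Step 3: A Smooth Loss on Forecasts

Fix an admissible $L$. With $\omega$ a standard Gaussian vector in $\mathbb R^C$, put
$$\tilde L(t,c)=\mathbb E_\omega L\big(t+\varepsilon\omega/\sqrt C,\,c\big)+\tfrac\varepsilon2|t|^2 .$$
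Convexity and the Lipschitz bound give $L\le\tilde L\le L+\varepsilon+\frac\varepsilon2|t|^2$. The Gaussian average is smooth and convex. Its gradient has norm at most 1, and its second and third derivatives are $\lesssim1$.

For $p$ in the open probability simplex, define
$$\tau(p)=\tau_L(p)=\arg\min_t\sum_cp_c\tilde L(t,c),\qquad Q(p,c)=\tilde L(\tau(p),c)+\tfrac\varepsilon2|e_c-p|^2-\varepsilon .$$
The first-order condition gives $|\tau(p)|\le1/\varepsilon$. Also $L(\tau(p),c)\le Q(p,c)+\varepsilon$.

**Lemma 3.** *There are smooth matrix functions $J(p)$ and $R(p)\succ0$ such that, for all $t$, all $c$ and all $v\perp\mathbf 1$,*
$$Q(p,c)-\tilde L(t,c)\le\big\langle J(e_c-p),\,\tau(p)-t\big\rangle,\tag{A.5}$$
$$D_pQ(p,c)[v]=-\big\langle R(e_c-p),\,Rv\big\rangle.\tag{A.6}$$
*The norms and Lipschitz constants of $\tau,J,R,R^{-1}$ are all $\lesssim1$.*

*Proof.* Let $J$ have columns $\nabla\tilde L(\tau(p),c)$, each of norm at most 2. Optimality of $\tau(p)$ says that $Jp=0$. By convexity,
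$$\tilde L(\tau,c)-\tilde L(t,c)\le\langle Je_c,\tau-t\rangle=\langle J(e_c-p),\tau-t\rangle.$$
Since $|e_c-p|^2\le2$, this proves (A.5).

Let $P=\sum_cp_c\nabla^2\tilde L(\tau,c)\succeq\varepsilon I$. The implicit function theorem gives $D\tau[v]=-P^{-1}Jv$. Using $Jp=0$ again, we obtain (A.6) with
$$R=(J^\top P^{-1}J+\varepsilon I)^{1/2}.$$
The bounds follow from these formulas and the derivative bounds on $\tilde L$, because matrix inversion and the matrix square root have Lipschitz constants $\lesssim1$ on $\{H\succeq\varepsilon I\}$. ∎

Now fix $u$. If $\|u\|>1/\varepsilon$, then
$$L(\tau(p_i),y_i)-L(u(z_i),y_i)\le1/\varepsilon+\|u\|\le2\varepsilon\|u\|^2,$$
and we are done. From here on assume $\|u\|\le1/\varepsilon$.

### A.6 Step 4: The Monotonicity Formula

For $\sigma$ with positive entries write $r=\mathbf 1^\top\sigma$ and $p=\sigma/r$. Define
$$w(r)=\frac{\delta r^{\sqrt\delta}}{1+\delta r^{\sqrt\delta}},\qquad\Delta_i(p)=Q(p,y_i)-\tilde L(u(z_i),y_i)-\varepsilon,\qquad F_i(\sigma)=w(r)\,\Delta_i(p).$$
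The potential $F_i$ is the excess loss of node $i$, switched on slowly as that node accumulates labels.

We have $rw'=\sqrt\delta\,w(1-w)$ and $|\Delta_i|\lesssim1$. As a function of $(\log r,p)$, $F_i$ has first and second derivatives $\lesssim1$. Therefore
$$|\nabla F_i|\lesssim1/r,\qquad\|\nabla^2F_i\|\lesssim1/r^2.\tag{A.7}$$

**Lemma 4.** *At every layer $k$,*
$$b_k\,\mathbb E_{ij}\big[\mathbb 1_{\{i\text{ good}\}}\,\kappa_{ij}^k\,\partial_{y_j}F_i(\sigma_i^k)\big]\ \lesssim\ \delta^2\,\mathbb E_i\big[(\chi_i^k)^2n_i^k\big]+\delta/T .$$

*Proof.* We drop the superscript $k$. Define the following functions of $\sigma$:
$$f(\sigma,c)=\sqrt{w/r}\;R(p)(e_c-p),\qquad g(\sigma)=\sqrt{w'},\qquad M(\sigma)=\sqrt{rw'/w}\;J(p)R(p)^{-1}.$$
Then $\|M\|^2\lesssim\sqrt\delta$ and $gMf(\cdot,c)=w'J(e_c-p)$. For a good node, write $f_i=f(\sigma_i,y_i)$, and let $g_i,M_i,\tau_i$ be the values of $g,M,\tau$ at $\sigma_i$.

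The derivative of $p$ in the direction $e_c$ is $(e_c-p)/r$. So (A.5) and (A.6) give $\partial_{y_j}F_i(\sigma_i)\le D_{ij}(\sigma_i)$, where
$$D_{ij}(\sigma)=g(\sigma)\big\langle M(\sigma)f_i,\ \tau(p)-u(z_i)\big\rangle-\varepsilon\,g_i\,g(\sigma)-\big\langle f_i,f(\sigma,y_j)\big\rangle .$$
We first replace $D_{ij}(\sigma_i)$ by $D_{ij}(\sigma_j)$. We then show that the resulting average is nonpositive.

**Locality.** By (A.7), pairs with $j$ bad contribute $\lesssim\delta/T$ to the left side of the lemma. So let both nodes be good.

Each of $g$, $gM$, $gM^\top\tau$ and $f(\cdot,c)$ equals $r^{-1/2}$ times a function of $(\log r,p)$ whose norm and Lipschitz constant are $\lesssim1$. This follows from Lemma 3 and the fact that $\sqrt w$ and $\sqrt{1-w}$ are 1-Lipschitz in $\log r$. In particular, $b_k|D_{ij}(\sigma_i)|$ and $b_k|D_{ij}(\sigma_j)|$ are $\lesssim1$.

*Case 1: $|\sigma_i-\sigma_j|_1>\delta^2b_k$.* By (1) and (A.1), $\kappa_{ij}\le e^{-1/(2C\delta^2)}\le\delta/T$. On these pairs the replacement costs $\lesssim\delta/T$.

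*Case 2: $|\sigma_i-\sigma_j|_1\le\delta^2b_k$.* Here $\delta^2b_k=\delta^2\chi_ir_i\le r_i/2$. So the values of $(\log r,p)$ at the two nodes differ by $O(\delta^2\chi_i)$. Since $|f_i|,g_i\lesssim r_i^{-1/2}$,
$$b_k\,|D_{ij}(\sigma_i)-D_{ij}(\sigma_j)|\lesssim b_kr_i^{-1}\delta^2\chi_i=\delta^2\chi_i^2.$$
Multiplying by $\kappa_{ij}$ and averaging gives a cost $\lesssim\delta^2\,\mathbb E_i[\chi_i^2n_i]$.

**Positivity.** It remains to show that $\mathbb E_{ij}[\kappa_{ij}D_{ij}(\sigma_j)]\le0$. In this part, every integrand is set to zero on bad nodes.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathsf k(z,z')=e^{-|z-z'|^2/2}$. For every center $z'$, the functions $(z-z')^\nu\,\mathsf k(z,z')/\sqrt{\nu!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006, together with translation invariance). By Taylor expansion at $z_j$, the function $u\,\mathsf k(\cdot,z_j)$ lies in $\mathcal H^C$ and has norm at most $\|u\|$. Hence
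$$v_j=M_j^\top\big(\tau_j-u(\cdot)\big)\,\mathsf k(\cdot,z_j)\in\mathcal H^C\qquad\text{satisfies}\qquad\|v_j\|_{\mathcal H^C}^2\lesssim\sqrt\delta .$$

Factor (1) as $\kappa_{ij}=\mathsf k(z_i,z_j)\langle\Psi_i,\Psi_j\rangle$, where $\Psi$ is a feature map for the remaining Gaussian factors. Since $|z_i-z_j|\le2$,
$$0\le\langle\Psi_i,\Psi_j\rangle\le e^2\kappa_{ij}.$$
Set
$$A=\mathbb E_i\big[(f_i\,\mathsf k(\cdot,z_i))\otimes\Psi_i\big],\qquad A'=\mathbb E_j\big[g_j\,v_j\otimes\Psi_j\big],\qquad Z=\mathbb E_{ij}[\kappa_{ij}g_ig_j]\ge0.$$
The reproducing property gives
$$\mathbb E_{ij}[\kappa_{ij}D_{ij}(\sigma_j)]=\langle A,A'\rangle-\varepsilon Z-\|A\|^2\le\tfrac14\|A'\|^2-\varepsilon Z.$$
Because $g\ge0$,
$$\|A'\|^2=\mathbb E_{ij}\big[g_ig_j\langle v_i,v_j\rangle\langle\Psi_i,\Psi_j\rangle\big]\lesssim\sqrt\delta\,Z .$$
By the choice of $\delta$ this is at most $\varepsilon Z$, so the average is nonpositive. ∎

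### A.7 Step 5: Summing over the Layers

**Geometric schedule.** Fix a good node. The increment (A.2) has norm at most $3\eta b_k$, and $r\ge b_k/2$ along it. Taylor's theorem and (A.7) give
$$F_i(\sigma_i^K)-F_i(\sigma_i^0)=\sum_{k<K}\Big\langle b_k\nabla F_i(\sigma_i^k),\ \frac{\lambda\mathbf 1}C+\eta\zeta_i^k+\eta\,\mathbb E_j[\kappa_{ij}^ke_{y_j}]\Big\rangle+\mathrm{Rem},$$
where $|\mathrm{Rem}|\lesssim K\eta^2\le\delta$. Integrate over good nodes and bound the three terms.

- The $\lambda$ term is $\lesssim\lambda\sum_k\mathbb E_i\chi_i^k=O(\delta)$, by Lemma 2(b).
- The vectors $Y_k=b_k\nabla F_i(\sigma_i^k)$ satisfy $|Y_k|\lesssim1$ and $|Y_{k+1}-Y_k|\lesssim\eta$. By (A.3), the noise term is $\lesssim\delta$.
- By Lemma 4 and Lemma 2(a), the last term is $\lesssim\delta^2\cdot\delta^{-1}+\eta K\delta/T=2\delta$.

At the start $r_i^0=1$, so $w\le\delta$ and $|F_i(\sigma_i^0)|\lesssim\delta$. Therefore
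$$\mathbb E_i\big[\mathbb 1_{\{i\text{ good}\}}\,w(r_i^K)\,\Delta_i(p_i)\big]\lesssim\delta.\tag{A.8}$$
At the end $r_i^K\ge b_K/2\ge\frac12e^{1/(2\delta)}$. It follows that
$$1-w(r_i^K)\le2\delta^{-1}e^{-1/(2\sqrt\delta)}=O(\delta).$$
The bad nodes have mass at most $\delta$, and $|\Delta_i|\lesssim1$. Thus (A.8) gives $\mathbb E_i\Delta_i(p_i)\lesssim\delta$, and so $\mathbb E_i\Delta_i(p_i)\le\varepsilon$. By Step 3,
$$\begin{aligned}\mathbb E_iL(\tau(p_i),y_i)&\le\mathbb E_iQ(p_i,y_i)+\varepsilon\\&\le\mathbb E_i\tilde L(u(z_i),y_i)+3\varepsilon\\&\le\mathbb E_iL(u(z_i),y_i)+4\varepsilon+\tfrac\varepsilon2\|u\|^2 .\end{aligned}$$
This proves the first part of Theorem 1.

**Constant schedule.** Take $\lambda=0$ and $T=\lceil e^{4C/\delta}\rceil$. Keep $K=T^6$, $\eta=T^{-5}$ and $h=\delta^3$. Then (A.1), Step 1, Lemma 2(a) and Lemma 4 hold with the same proofs, and Lemma 2(b) is trivial. So (A.8) holds. Only the lower bound on $r_i^K$ needs a new argument.

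Let $q$ be the mass of good nodes with $r_i^K<e^{1/\delta}$. The drift of $r_i^k$ is nonnegative, so these nodes satisfy
$$r_i^k\le r_i^K+2\sqrt C\delta/T\le2e^{1/\delta}\quad\text{for all }k.$$
At every layer they have $\chi_i^k\ge\frac12e^{-1/\delta}$, and they occupy at most $(3e^{1/\delta}\delta^{-4})^C\le e^{2C/\delta}$ cubes of side $\delta^4$. The argument for (A.4), combined with Lemma 2(a), gives
$$T\,q^2\,e^{-(2C+2)/\delta}=O(1/\delta).$$
Since $C\ge2$, we get $q=O(\delta)$. All other good nodes have $1-w(r_i^K)=O(\delta)$, and the proof ends as before. ∎

### A.8 Proof of Corollary 1

**Part 1.** Polynomials are dense in $L^1$ for every probability measure on the unit ball, and $L$ is Lipschitz. Approximate $u$ by a polynomial, apply (2), and let $\varepsilon\to0$.

**Part 2.** Apply Theorem 1 with accuracy $\varepsilon'$. Fix $c\ne c'$ and use the admissible loss
$$L(t,c)=\log\big(1+e^{(t_{c'}-t_c)/2}\big),\qquad L(t,c')=\log\big(1+e^{(t_c-t_{c'})/2}\big),$$
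with $L=0$ for all other labels.

The objective defining $\tau(p)$ is a function symmetric in $(t_c,t_{c'})$ plus $\frac14(p_c-p_{c'})(t_{c'}-t_c)$. Suppose $p_{c'}\ge p_c$. Then $\tau_{c'}\ge\tau_c$, since otherwise swapping these coordinates would give a second minimizer. So a node with label $c$ and $s^K_{i,c'}\ge s^K_{i,c}$ incurs loss at least $\log2$.

Let $\Lambda=\log(1/\varepsilon')$ and $u(z)=(2\Lambda/\gamma)\Theta z$. This comparator has loss at most $\varepsilon'$, and $\|u\|^2\le8\Lambda^2/\gamma^2$. By (2), the nodes just described have mass at most
$$\varepsilon'(2+8\Lambda^2/\gamma^2)/\log2.$$
Sum over the pairs $(c,c')$ and take $\varepsilon'$ to be a sufficiently large constant power of $\gamma\varepsilon/C$.

For the variant, place side by side one three-class network for each pair, with the merged labels $c$, $c'$ and "other". Choose the rectangular readout $W$ so that $W\Gamma e_y$ stacks the one-hot vectors of the merged labels of $y$. As in Lemma 1, one backward pass then runs Algorithm 1 in every block.

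Apply the argument above to each block, using rows $c,c'$ of $\Theta$, and take a union bound over the blocks. Predict a class that wins all its pairwise comparisons, if there is one. Each block has three classes, so the depth is $(C/\gamma\varepsilon)^{O(1)}$. ∎

### A.9 Proof of Theorem 2

Choose $v\ne0$ with $\Gamma v=0$, and a positive probability vector $\pi$ that is not parallel to $v$. Scale $v$ so that $\pi/2\pm v$ have positive entries and $|\mathbf 1^\top v|\le\frac14$. Define distributions on feature–label pairs by
$$\mu_\pm(0,c)=\pi_c/2\pm v_c,\qquad\mu_\pm(1,c)=\pi_c/2\mp v_c .$$

On an isolated node, every embedding and Jacobian depends only on $z_i$ and the parameters. Every incomplete gradient is linear in $G_i=-\Gamma e_{y_i}$. So each update direction has the form $\mathbb E_i[\Phi(z_i)\Gamma e_{y_i}]$, where the matrix function $\Phi$ is determined by the present and past parameters. Under both distributions this equals
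$$\tfrac12\big(\Phi(0)+\Phi(1)\big)\Gamma\pi.$$
By induction, the two runs have identical parameters for every initialization.

The conditional label distributions at $z=0$ are
$$\pi_\pm=\frac{\pi/2\pm v}{1/2\pm\mathbf 1^\top v}.$$
They differ because $\pi$ is not parallel to $v$. The common prediction at $z=0$ is therefore at $\ell_1$-distance at least $\frac12|\pi_+-\pi_-|_1$ from one of them.

The feature $z=0$ has mass at least $\frac14$. By Pinsker's inequality, the excess cross-entropy over the Bayes predictor on that distribution is at least
$$\varepsilon_0=|\pi_+-\pi_-|_1^2/32.$$
The Bayes logits are finite and are affine in $z\in\{0,1\}$. This proves the theorem.

Cross-entropy divided by $\sqrt2$ is admissible. So for small $\varepsilon$, inequality (2) fails with probability at least $\frac12$ on one of the two distributions. ∎

### A.10 Proof of Theorem 3

In the first backprop epoch all cached scores are zero. Write $\phi^k(z,s)$ for the activations at input $(z,s)$, and put
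$$\hat\kappa^k(z,s;z')=\langle\phi^k(z,s),\phi^k(z',0)\rangle.$$
Let $\alpha$ now denote the score block of the incomplete gradient. The feature block does not feed into it, since every layer copies $z$ unchanged. After its update, layer $k$ acts as
$$s\mapsto s-\eta_k\,\mathbb E_j\big[\hat\kappa^k(z,s;z_j)\,\alpha_j^{k+1}\big].$$
The refreshed incomplete gradient is
$$\alpha_i^k=\alpha_i^{k+1}-\eta_k\,\mathbb E_j\big[\nabla_s\hat\kappa^k(z_i,0;z_j)\,\langle\alpha_j^{k+1},\alpha_i^{k+1}\rangle\big].$$

As $m\to\infty$, the law of large numbers gives, in probability,
$$\hat\kappa^k(z,s;z')\to e^{-|z-z'|^2/2}\,e^{-|s|^2/(2h_k^2)},\qquad\nabla_s\hat\kappa^k(z,0;z')\to0.$$
It also shows that the Lipschitz constant of $\hat\kappa^k$ in $s$ is bounded in probability. Downward induction on $k$ gives $\alpha_i^k\to-e_{y_i}$. For an ordinary gradient step this identity holds exactly.

Upward induction now shows that the trained scores of the third node converge to the solution of
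$$s^{k+1}=s^k+\eta_k\,e^{-|s^k|^2/(2h_k^2)}\,\big(\tfrac23e^{-1/2},\ \tfrac13\big),\qquad s^0=0 .$$
Thus the limit of $s^K$ is a positive multiple of $(\frac23e^{-1/2},\frac13)$, the output of a single Hebbian layer. Since $2e^{-1/2}>1$, the node is assigned class 1, whereas its label is 2. ∎
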